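\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lm}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Convergence to the sunny generalized nonexpansive retraction]
{Convergence to the sunny generalized nonexpansive retraction for equilibrium problems and fixed point problems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Omega$ be the common solution set of a pseudomonotone equilibrium problem and a fixed point problem in a uniformly convex and uniformly smooth Banach space. We give a linesearch algorithm which converges strongly to the value $R_\Omega x_0$ of the sunny generalized nonexpansive retraction whenever this retraction exists. It needs no Lipschitz-type condition, no joint weak continuity and no $2$-uniform convexity. The space must satisfy an Opial-type condition at the points of $\Omega$; this holds in $\ell^p$ and in all spaces with Kalton's property (M). Some such condition is necessary: without Opial's property no deterministic method converges to $R_\Omega x_0$ on all problems. In particular, the limit announced by Jouymandi and Moradlou can be reached in $L^p(\mu)$ if and only if $p=2$ or $\mu$ is purely atomic.
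\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth real Banach space $E$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem \cite{BO} asks for a point of
\[
E(f)=\{p\in C:\ f(p,y)\ge0\ \text{ for all } y\in C\}.
\]
Given also a mapping $S:C\to C$ with fixed point set $F(S)$, we study the approximation of points of $\Omega=E(f)\cap F(S)$.

For pseudomonotone $f$, Tran, Muu and Nguyen \cite{TMN} developed an extragradient method, which requires a Lipschitz-type condition, and a linesearch method, which does not. Vuong, Strodiot and Nguyen \cite{VSN} obtained versions in Hilbert spaces which converge strongly to the metric projection of the starting point $x_0$ onto $\Omega$. In a Banach space with duality mapping $J$, the squared distance is replaced by
\[
\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .
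\]
This function is not symmetric, so there are two natural limits:
\[
\Pi_\Omega x_0=\argmin_{y\in\Omega}\phi(y,x_0),\qquad
R_\Omega x_0=\argmin_{y\in\Omega}\phi(x_0,y).
\]
The first is the generalized projection of Alber \cite{Al}. The second is the sunny generalized nonexpansive retraction of Ibaraki and Takahashi \cite{IT}, which exists exactly when $J\Omega$ is convex \cite{KoT}.

Jouymandi and Moradlou \cite[Theorem 3.1]{JM} state that an extragradient algorithm converges strongly to $R_\Omega x_0$ in every space $E$ as above, when $S$ is relatively nonexpansive and $f$ is pseudomonotone, jointly weakly continuous and of $\phi$-Lipschitz type. Their Theorem 4.1 trades the last condition for a linesearch and $2$-uniform convexity. Their argument uses properties of $R$ and of $\Pi$ interchangeably, and the algorithms retract onto sets whose images under $J$ are not shown to be convex. We shall see that, for the retraction of \cite{IT}, the statement is false in this generality.

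There are now many strong convergence theorems for pseudomonotone problems in Banach spaces, for instance \cite{ERR,HS,IM,OJA}. In Hilbert spaces, monotonicity and joint weak continuity have been relaxed as well \cite{DHF,DTTC}. As far as we know, whenever these results identify the limit, it is a metric projection, a generalized projection or its Bregman analogue, and hence the minimizer of a convex function. Retraction algorithms such as those of \cite{JM2,TZ} concern a different problem, in which the bifunction is defined on $JC\times JC$ and convexity is assumed in $E^*$. The result closest to our question is the theorem of \cite{IT} on the convergence of $R_{D_n}x_0$ for Mosco convergent sets $D_n$. It requires every $JD_n$ to be convex and $J$ to be weakly sequentially continuous. The first requirement is not met by the outer approximations of $\Omega$ that an algorithm produces, and the second fails in $\ell^p$ for $p\neq2$. The difficulty is that $\phi(x_0,\cdot)$ is in general neither convex nor weakly lower semicontinuous (see Example \ref{ex:naive}).

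In this paper we prove the following results.
\begin{enumerate}
\item We introduce a condition $(O_z)$ at a point $z\in E$, which for $z=0$ is Opial's property. If it holds on $\Omega$, our linesearch algorithm converges strongly to a point of $\Omega$, and this point is $R_\Omega x_0$ whenever $R_\Omega$ exists (Theorem \ref{main}). In every space, a second sequence of the same algorithm converges to $\Pi_\Omega x_0$. The hypotheses on $f$ and $S$ are weaker than in both theorems of \cite{JM}. In separable spaces all subproblems are convex.
\item If $E$ lacks Opial's property, no deterministic method converges to $R_\Omega x_0$ on all problems, even if $f=0$, $S$ is continuous and $\Omega$ is a point or a segment (Theorem \ref{negative}).
\item For three classes of spaces, among them all $L^p(\mu)$, a convergent method exists if and only if the space has Opial's property (Corollary \ref{iff}). In general Opial's property is not enough (Example \ref{ex:opial}).
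\end{enumerate}

The cuts in our algorithm come from known ideas: the shrinking projection method of \cite{TTK}, its analysis through convergence of sets \cite{IKT,KiT}, and the linesearch of \cite{TMN}, which is combined with accumulated cuts in \cite{DHF}. We claim no new technique for the convergence to $\Pi_\Omega x_0$. The new ingredient is a finite test for convexity in $E^*$, which decides when a candidate for $R_\Omega x_0$ may be accepted. The negative result uses a resisting oracle in the spirit of \cite{NY}.

\section{Preliminaries}

Throughout, $E$ is uniformly convex and uniformly smooth. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The normalized duality mapping $J:E\to E^*$ is defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is a homogeneous bijection, $J^{-1}$ is the duality mapping of $E^*$, and both are uniformly continuous on bounded sets. The spaces $E$ and $E^*$ are reflexive and have the Kadec--Klee property: weak convergence and convergence of the norms imply strong convergence.

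We have $\phi(x,y)=0$ only for $x=y$, and
\begin{gather}
\phi(x,y)\ge(\|x\|-\|y\|)^2,\qquad \phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle,\label{sym}\\
\|y+h\|^2=\|y\|^2+2\langle h,Jy\rangle+\phi(y+h,y).\label{expand}
\end{gather}
By \eqref{sym}, for fixed $h$ and uniformly for $y$ in a bounded set,
\begin{equation}\label{small}
\phi(y+sh,y)=o(s)\qquad(s\to0).
\end{equation}

\begin{lm}[\cite{KaT}]\label{KT}
If $\phi(x_k,y_k)\to0$ and one of the two sequences is bounded, then $x_k-y_k\to0$.
\end{lm}

For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$. It satisfies \cite{Al}
\begin{equation}\label{VI}
\langle p-\Pi_Kx,\ Jx-J\Pi_Kx\rangle\le0\qquad(p\in K).
\end{equation}
A mapping $R$ of $E$ onto a nonempty closed set $D$ is a \emph{sunny generalized nonexpansive retraction} if $Rp=p$, $R(Rx+t(x-Rx))=Rx$ and $\phi(Rx,p)\le\phi(x,p)$ for all $p\in D$, $x\in E$ and $t\ge0$.

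\begin{lm}[\cite{IT,KoT}]\label{retr}
Such a retraction exists if and only if $JD$ is convex. It is then unique and equals $R_D=J^{-1}\Pi_{JD}J$. Equivalently, $R_Dx$ is the unique minimizer of $\phi(x,\cdot)$ on $D$.
\end{lm}

The next lemma is standard; compare \cite{IKT}.

\begin{lm}\label{conv}
Let $K$ be nonempty, closed and convex, let $D$ be nonempty and closed with $JD$ convex, and let $x\in E$.
\begin{enumerate}
\item[(i)] If $\limsup\phi(w_k,x)\le\phi(\Pi_Kx,x)$ and all weak cluster points of $\{w_k\}$ lie in $K$, then $w_k\to\Pi_Kx$.
\item[(ii)] If $\limsup\phi(x,w_k)\le\phi(x,R_Dx)$ and all weak cluster points of $\{Jw_k\}$ lie in $JD$, then $w_k\to R_Dx$.
\item[(iii)] If $K$ is the intersection of a decreasing sequence of closed convex sets $K_n$ and $b_n\to x$, then $\Pi_{K_n}b_n\to\Pi_Kx$. In particular, $\Pi_K$ is continuous.
\end{enumerate}
\end{lm}

\begin{proof}
(i) The sequence is bounded by \eqref{sym}. As $\phi(\cdot,x)$ is weakly lower semicontinuous, the only weak cluster point is $\Pi_Kx$, and $\phi(w_k,x)\to\phi(\Pi_Kx,x)$. Hence the norms converge and the Kadec--Klee property applies.

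(ii) This is (i) in the space $E^*$, followed by the continuity of $J^{-1}$.

(iii) The points $w_n=\Pi_{K_n}b_n$ satisfy $\phi(w_n,b_n)\le\phi(\Pi_Kx,b_n)$. So they are bounded and $\phi(w_n,x)-\phi(w_n,b_n)\to0$. Their weak cluster points lie in every $K_n$, and (i) applies.
\end{proof}

For $x,y\in E$ and $t\in[0,1]$ we write
\[
[x,y]_t=J^{-1}\big((1-t)Jx+tJy\big).
\]
This expression is uniformly continuous in $(x,y,t)$ on bounded sets.

\begin{df}
Let $z\in E$. Condition $(O_z)$ holds if, for every $x\ne z$ and every sequence $\{w_k\}$ with $Jw_k\rightharpoonup Jx$, there is $t\in(0,1]$ such that
\begin{equation}\label{O}
\limsup_{k\to\infty}\big\langle [z,w_k]_t-z,\ Jx-Jz\big\rangle>0 .
\end{equation}
\end{df}

Recall that $E$ has \emph{Opial's property} \cite{Op} if $\liminf\|v_k\|<\liminf\|v_k+x\|$ whenever $v_k\rightharpoonup0$ and $x\neq0$. The equivalence of (i) and (ii) below goes back to \cite{GL}.

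\begin{lm}\label{opial}
The following are equivalent:
\begin{enumerate}
\item[(i)] $E$ has Opial's property;
\item[(ii)] $v_k\rightharpoonup0$ implies $Jv_k\rightharpoonup0$;
\item[(iii)] $(O_0)$ holds, that is, $Jw_k\rightharpoonup g\ne0$ implies $\limsup\langle w_k,g\rangle>0$.
\end{enumerate}
\end{lm}

\begin{proof}
If $v_k\rightharpoonup0$ and $x\ne0$, then $\liminf\phi(v_k+x,v_k)>0$ by Lemma \ref{KT}. So (ii) implies (i) by \eqref{expand}.

If (ii) fails, there is a sequence with $v_k\rightharpoonup0$ and $Jv_k\rightharpoonup g\neq0$, so (iii) fails. Choose $h$ with $\langle h,g\rangle<0$. By \eqref{expand} and \eqref{small}, $\liminf\|v_k+sh\|<\liminf\|v_k\|$ for small $s>0$, so (i) fails too.

Finally, assume (ii) and let $Jw_k\rightharpoonup g\ne0$. Along a subsequence $w_k\rightharpoonup u$, and $u\ne0$ by (ii). By (ii), \eqref{sym} and Lemma \ref{KT},
\[
\langle u,g\rangle=\lim\langle u,Jw_k-J(w_k-u)\rangle\ge\tfrac12\liminf\phi(w_k,w_k-u)>0 .\qedhere
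\]
\end{proof}

The space $E$ has \emph{property (M)} \cite{Ka} if $\limsup\|x+v_k\|=\limsup\|y+v_k\|$ whenever $\|x\|=\|y\|$ and $v_k\rightharpoonup0$. This is so if, for some $p$,
\[
\limsup\|x+v_k\|^p=\|x\|^p+\limsup\|v_k\|^p\qquad(x\in E,\ v_k\rightharpoonup0).
\]
Examples are Hilbert spaces, finite-dimensional spaces, $\ell^p(\Gamma)$, the Bergman spaces $A^p$ (by the Brezis--Lieb lemma), and closed subspaces of these. Here and below $1<p<\infty$, and measures are $\sigma$-finite.

\begin{prop}\label{spaces}
Condition $(O_z)$ holds in each of the following cases.
\begin{enumerate}
\item[(i)] $E$ has property (M), and $z$ is arbitrary.
\item[(ii)] $J^{-1}$ has a Fr\'echet derivative $H$ at $Jz$, and $\langle Hd,d\rangle>0$ for all $d\in E^*\setminus\{0\}$.
\item[(iii)] $E=L^p(\mu)$ with $p<2$, and $z\neq0$ almost everywhere.
\item[(iv)] $E$ is a quotient of $L^p(\mu)$ with $p<2$, $E$ has Opial's property, and $z$ is arbitrary.
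\end{enumerate}
\end{prop}

\begin{proof}
Let $Jw_k\rightharpoonup Jx$ with $x\neq z$. Put $d=Jx-Jz$ and $w_k^t=[z,w_k]_t$.

(i) Consider first any sequence with $y_k\rightharpoonup u$ and $Jy_k\rightharpoonup g$. The function $\tau(y)=\limsup\|y+y_k-u\|^2$ is convex and depends only on $\|y\|$, so it is nondecreasing in $\|y\|$. If $\langle h,Ju\rangle=0$, then $\|u+sh\|\ge\|u\|$ for all real $s$. By \eqref{expand} and \eqref{small},
\[
\tau(u)\le\tau(u+sh)=\tau(u)+2s\langle h,g\rangle+o(s),
\]
so $\langle h,g\rangle=0$. Thus $g\in\mathbb R Ju$. The case $u=0$ and Lemma \ref{opial} give $(O_0)$, and hence $\langle u,g\rangle>0$ if $g\ne0$. We have shown that
\begin{equation}\label{ray}
y_k\rightharpoonup u,\quad Jy_k\rightharpoonup g\ne0\quad\Longrightarrow\quad u=\theta J^{-1}g\ \text{ for some }\theta>0 .
\end{equation}

Now let $z\ne0$ and $z_t=[z,x]_t$, with $t>0$ so small that $z_t\ne0$. Since $Jw_k^t\rightharpoonup Jz_t$, \eqref{ray} shows that a subsequence of $\{w_k^t\}_k$ converges weakly to $\theta_tz_t$ with $\theta_t>0$. It suffices to find $t$ with $\langle\theta_tz_t-z,d\rangle>0$. Observe that
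\begin{equation}\label{mono}
t\langle z_t-z,d\rangle=\langle z_t-z,Jz_t-Jz\rangle>0 .
\end{equation}
If $\langle z,d\rangle=0$, then $\langle\theta_tz_t-z,d\rangle=\theta_t\langle z_t-z,d\rangle>0$.

Suppose $\langle z,d\rangle\ne0$. We have $\|z_t\|=\|Jz+td\|=\|z\|+t\langle z,d\rangle/\|z\|+o(t)$. By \eqref{sym}, the quantity in \eqref{mono} is at least $(\|z_t\|-\|z\|)^2$. Hence $\langle z_t-z,d\rangle\ge ct$ for some $c>0$ and all small $t$. Along the subsequence,
\[
\phi(z_t,w_k^t)-\phi(w_k^t,z_t)=2\langle w_k^t,Jz_t\rangle-2\langle z_t,Jw_k^t\rangle\longrightarrow2(\theta_t-1)\|z_t\|^2 .
\]
By \eqref{sym}, the left side is at most $2t\|Jw_k-Jx\|\,\|w_k^t-z_t\|$ in absolute value. This is $o(t)$ uniformly in $k$, by the uniform continuity of $J^{-1}$ on bounded sets. So $\theta_t=1+o(t)$, and $\langle\theta_tz_t-z,d\rangle\ge ct-o(t)>0$ for small $t$.

(ii) We have $w_k^t-z=tH(Jw_k-Jz)+o(t)$ uniformly in $k$. Since $H$ is bounded and linear, the upper limit in \eqref{O} is $t\langle Hd,d\rangle+o(t)$.

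(iii), (iv) Here $E^*$ is a closed subspace of $L^q(\mu)$ with $q>2$, and
\[
\langle J^{-1}g,d\rangle=\|g\|^{2-q}\int|g|^{q-2}gd\qquad(g\neq0).
\]
By Lemma \ref{opial} we may assume $g:=Jz\neq0$. The norm of $L^q$ is of class $C^2$ away from $0$, so $J^{-1}$ has a Fr\'echet derivative $H$ at $g$. By the Cauchy--Schwarz inequality,
\begin{align*}
\langle Hd,d\rangle&=(q-1)\|g\|^{2-q}\int|g|^{q-2}d^2-(q-2)\|g\|^{2-2q}\Big(\int|g|^{q-2}gd\Big)^2\\
&\ge\|g\|^{2-q}\int|g|^{q-2}d^2 .
\end{align*}
If the last integral is positive, the proof of (ii) applies. This settles (iii). In (iv) it remains to treat the case $gd=0$ almost everywhere. Then $\langle z,d\rangle=0$, and with $b_k=Jw_k-g\rightharpoonup d$ we have, for large $k$,
\[
\langle w_k-z,d\rangle=\Big(\frac{\|b_k\|}{\|g+b_k\|}\Big)^{q-2}\langle J^{-1}b_k,d\rangle .
\]
The first factor is eventually bounded away from $0$, and the second has positive upper limit by $(O_0)$. So \eqref{O} holds with $t=1$.
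\end{proof}

\section{A Linesearch Algorithm}

In this section $\Omega=E(f)\cap F(S)$ is nonempty, and $f$ and $S$ satisfy the following conditions.
\begin{enumerate}
\item[(B1)] $f(x,x)=0$ and $f(x,\cdot)$ is convex, for each $x\in C$.
\item[(B2)] $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
\item[(B3)] $f$ is norm continuous on $C\times C$, and $f(x,y)\le\liminf f(x_k,y_k)$ whenever $x_k\to x$ and $y_k\rightharpoonup y$ in $C$.
\item[(B4)] $\phi(p,Sx)\le\phi(p,x)$ for $p\in F(S)$ and $x\in C$; and if $x_k\to x$ and $Sx_k\to x$, then $Sx=x$.
\end{enumerate}
Joint weak continuity implies (B3). Condition (B3) also holds for $f(x,y)=\langle y-x,Ax\rangle$ with any norm continuous $A:C\to E^*$. A mapping is \emph{relatively nonexpansive} if it satisfies the inequality in (B4) and if $x_k\rightharpoonup x$, $Sx_k-x_k\to0$ imply $Sx=x$. Such a mapping satisfies (B4). Hence (B1)--(B4) hold under the hypotheses of either theorem of \cite{JM}.

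Fix $\lambda>0$. For $u\in C$ let
\[
Tu=\argmin_{y\in C}\big\{\lambda f(u,y)+\tfrac12\phi(y,u)\big\}.
\]
The objective is continuous, strictly convex and coercive, so $Tu$ is well defined. The algorithm uses a list of \emph{anchors} $e_1,e_2,\dots\in E$, chosen by one of two rules stated after it.

\medskip
\noindent\textbf{Algorithm 1}
\begin{description}
\item[Step 0] Choose $x_0\in E$ and $\alpha,\gamma\in(0,1)$. Choose integers $1\le j(n)\le n$ such that each positive integer equals $j(n)$ for infinitely many $n$. Put $e_1=x_0$, $K_1=C$ and $n=m=1$.
\item[Step 1] Compute $q_{n,j}=\Pi_{K_n}e_j$ for $j\le n$. For $l\le n$ define
\[
L_{n,l}=\big\{y\in E:\ \dist\big([q_{n,i},y]_{r/l},K_n\big)\le 1/l\ \text{ for all } i,r\in\{1,\dots,l\}\big\}.
\]
\item[Step 2] Test whether $q_{n,1},\dots,q_{n,m}$ all belong to $L_{n,m}$. If they do, let $a$ be one of them with the least value of $\phi(x_0,\cdot)$, and increase $m$ by one. Otherwise keep $a$ and $m$. In both cases put $x_n=\Pi_{K_n}a$.
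\item[Step 3] Put $u_n=q_{n,j(n)}$ and $y_n=Tu_n$. Let $k_n$ be the least positive integer for which $z_n=u_n+\gamma^{k_n}(y_n-u_n)$ satisfies
\begin{equation}\label{ls}
f(z_n,y_n)\le\alpha f(u_n,y_n).
\end{equation}
\item[Step 4] Put
\[
K_{n+1}=\{p\in K_n:\ f(z_n,p)\le0,\ \ \phi(p,Su_n)\le\phi(p,u_n)\}.
\]
Increase $n$ by one and return to Step 1.
\end{description}

\noindent\textbf{Rule A} (for separable $E$). The anchors form a dense sequence in $E$, fixed in advance.

\smallskip
\noindent\textbf{Rule B} (for any $E$). At the end of iteration $n$, append the following points to the list, with repetitions allowed:
\begin{itemize}
\item the points $q_{n,j}$ and $[e_i,e_j]_{1/2}$ for $i,j\le n$;
\item for each $l\le n$ with $L_{n,l}\ne\emptyset$, a point $v_{n,l}\in L_{n,l}$ such that $\phi(x_0,v_{n,l})\le\inf_{L_{n,l}}\phi(x_0,\cdot)+1/l$.
\end{itemize}

At the start of iteration $n$ we have $m\le n$, and there are at least $n$ anchors. The first test is passed trivially, so $a$ is always defined. Under Rule A, an iteration consists of a linesearch and finitely many convex programs. Rule B involves nonconvex minimization and serves only to remove separability.

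We prepare the convergence theorem with four lemmas.

\begin{lm}\label{well}
The set $\Omega$ is closed and convex. Algorithm 1 is well defined, and each $K_n$ is closed, convex and contains $\Omega$.
\end{lm}

\begin{proof}
We claim that
\begin{align*}
E(f)&=\{p\in C:\ f(y,p)\le0\ \text{ for all }y\in C\},\\
F(S)&=\{p\in C:\ \phi(p,Sx)\le\phi(p,x)\ \text{ for all }x\in C\}.
\end{align*}
The inclusions from left to right follow from (B2) and (B4). For the converse in the second line take $x=p$. For the converse in the first, let $y\in C$ and $y_t=p+t(y-p)$ with $0<t<1$. Then $0\le(1-t)f(y_t,p)+tf(y_t,y)\le tf(y_t,y)$, and $t\to0$ gives $f(p,y)\ge0$.

Each inequality on the right defines a closed convex set of points $p$. This proves the assertions about $\Omega$ and $K_n$. If $y_n=u_n$, then \eqref{ls} holds with $k_n=1$. Otherwise $\lambda f(u_n,y_n)\le-\frac12\phi(y_n,u_n)<0$. Hence $f(u_n,y_n)<\alpha f(u_n,y_n)$, and the linesearch stops by continuity.
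\end{proof}

\begin{lm}\label{prox}
The mapping $T$ is continuous, and $F(T)\subseteq E(f)$.
\end{lm}

\begin{proof}
Let $b_k\to b$ in $C$, $w_k=Tb_k$ and $G_k=\lambda f(b_k,\cdot)+\frac12\phi(\cdot,b_k)$. Define $G$ in the same way with $b$. By continuity of $f$ at $(b,b)$, there is $\delta>0$ such that, for large $k$, $f(b_k,y)\ge-1$ for all $y\in C$ with $\|y-b_k\|\le\delta$. By (B1),
\[
f(b_k,y)\ge-\max\{1,\|y-b_k\|/\delta\}\qquad(y\in C).
\]
Together with $G_k(w_k)\le G_k(b_k)=0$ and \eqref{sym}, this shows that $\{w_k\}$ is bounded.

Let $w_k\rightharpoonup w$ along a subsequence. Then $\liminf f(b_k,w_k)\ge f(b,w)$ and $\liminf\phi(w_k,b_k)\ge\phi(w,b)$, whereas
\[
\limsup G_k(w_k)\le\lim G_k(Tb)=G(Tb)\le G(w).
\]
Therefore $w=Tb$ and $\phi(w_k,b_k)\to\phi(w,b)$. It follows that $\|w_k\|\to\|w\|$, so the subsequence converges strongly to $Tb$. This proves continuity.

If $Tq=q$ and $y\in C$, then by (B1) and \eqref{small},
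\[
0\le\lambda f(q,q+t(y-q))+\tfrac12\phi(q+t(y-q),q)\le t\lambda f(q,y)+o(t)
\]
as $t\downarrow0$. Hence $q\in E(f)$.
\end{proof}

From now on we put
\[
K=\bigcap_nK_n,\qquad q_j=\Pi_Ke_j,\qquad Z=\overline{\{e_j:j\ge1\}},\qquad \Omega_0=\overline{\{q_j:j\ge1\}} .
\]
Under either rule, $Z$ contains all $q_{n,j}$, and $JZ$ is closed and convex. Indeed, $Z=E$ under Rule A, and under Rule B the set $\{Je_j\}$ is closed under midpoints.

\begin{lm}\label{anchors}
For every $j$ we have $q_{n,j}\to q_j$. Moreover,
\[
\Omega_0=\Pi_K(Z)=K\cap Z\subseteq\Omega .
\]
In particular, $\Omega_0=\Omega$ under Rule A.
\end{lm}

\begin{proof}
The convergence follows from Lemma \ref{conv}(iii). Fix $j$, write $q=q_j$, and let $n\to\infty$ through the indices with $j(n)=j$. Then $u_n\to q$, and $y_n\to y:=Tq$ by Lemma \ref{prox}. Since $q\in K_{n+1}$, we have $\phi(q,Su_n)\le\phi(q,u_n)\to0$. So $Su_n\to q$, and $q\in F(S)$ by (B4).

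Suppose that $y\ne q$. Then $f(q,y)<0$, so $f(q+\gamma^k(y-q),y)<\alpha f(q,y)$ for some $k\ge1$. By continuity, $k_n\le k$ for all large $n$ under consideration. Along a subsequence, $\gamma^{k_n}$ equals a constant $\rho\in(0,1)$ and $z_n\to z=q+\rho(y-q)$. From \eqref{ls} we get $f(z,y)\le\alpha f(q,y)<0$, and from $q\in K_{n+1}$ we get $f(z,q)\le0$. Thus
\[
0=f(z,z)\le(1-\rho)f(z,q)+\rho f(z,y)<0,
\]
which is absurd. Hence $Tq=q$, and $q\in E(f)$.

We have shown that $\Omega_0\subseteq\Omega$. Each $q_j$ is a limit of points $q_{n,j}\in Z$, so $\Omega_0\subseteq K\cap Z$. Clearly $K\cap Z\subseteq\Pi_K(Z)$, and $\Pi_K(Z)\subseteq\Omega_0$ because $\Pi_K$ is continuous.
\end{proof}

The cuts control weak limits in $E$ only. The next lemma shows that the test in Step 2 transfers this control to $E^*$.

\begin{lm}\label{key}
Assume that $(O_z)$ holds for all $z\in\Omega$. Let $n_l\ge l$, and let $\{w_l\}$ be a bounded sequence with $w_l\in Z\cap L_{n_l,l}$. Then every weak cluster point of $\{Jw_l\}$ lies in $J\Omega_0$.
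\end{lm}

\begin{proof}
We first show that
\begin{equation}\label{near}
\dist\big([z,w_l]_t,K_{n_l}\big)\to0\qquad(z\in\Omega_0,\ 0<t\le1).
\end{equation}
Let $t_l=\lceil tl\rceil/l$. For $l\ge i$, the definition of $L_{n_l,l}$ gives
\[
\dist\big([q_{n_l,i},w_l]_{t_l},K_{n_l}\big)\le1/l .
\]
Since $q_{n_l,i}\to q_i$ and $t_l\to t$, uniform continuity yields \eqref{near} for $z=q_i$. By density and uniform continuity again, \eqref{near} holds for all $z\in\Omega_0$. The sets $K_n$ decrease and each $\dist(\cdot,K_n)$ is weakly lower semicontinuous. Hence all weak cluster points of the bounded sequence $\{[z,w_l]_t\}_l$ lie in $K$.

Now let $Jw_l\rightharpoonup Jx$ along a subsequence. Since $JZ$ is closed and convex, $x\in Z$. By Lemma \ref{anchors}, the point $z=\Pi_Kx$ belongs to $\Omega_0$. By the previous paragraph and \eqref{VI}, along this subsequence
\[
\limsup\big\langle[z,w_l]_t-z,\ Jx-Jz\big\rangle\le0\qquad\text{for every }t\in(0,1].
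\]
Condition $(O_z)$ forces $x=z\in\Omega_0$.
\end{proof}

\begin{thm}\label{main}
Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let $f$ and $S$ satisfy (B1)--(B4), with $\Omega=E(f)\cap F(S)\ne\emptyset$. Then Algorithm 1, under either rule, has the following properties.
\begin{enumerate}
\item[(i)] The sequence $\{q_{n,1}\}$ converges strongly to $\Pi_\Omega x_0$.
\item[(ii)] Suppose that $(O_z)$ holds for every $z\in\Omega$, as it does when $E$ has property (M). Then $\{x_n\}$ converges strongly to a point of $\Omega$. If the sunny generalized nonexpansive retraction $R_\Omega$ exists, this point is $R_\Omega x_0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Lemma \ref{anchors}, $q_{n,1}\to\Pi_Kx_0\in\Omega$. Since $\Omega\subseteq K$, this limit is $\Pi_\Omega x_0$.

(ii) We distinguish two cases.

\textbf{Case 1:} the test is passed only finitely often. Then $a\in Z$ is eventually constant. By Lemmas \ref{conv}(iii) and \ref{anchors}, $x_n\to\Pi_Ka\in\Omega$.

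\textbf{Case 2:} the test is passed infinitely often. Let $n_l\ge l$ be the iteration at which it is passed with $m=l$, and let $a_l\in Z\cap L_{n_l,l}$ be the point chosen there. For fixed $i,j$ and even $l\ge\max\{i,j\}$,
\[
\dist\big([q_{n_l,i},q_{n_l,j}]_{1/2},K_{n_l}\big)\le1/l .
\]
Letting $l\to\infty$ gives $[q_i,q_j]_{1/2}\in K$. This point also lies in $Z$, hence in $\Omega_0$. So the closed set $J\Omega_0$ is convex, and $R_{\Omega_0}$ exists.

For $l\ge j$ we have $\phi(x_0,a_l)\le\phi(x_0,q_{n_l,j})$. Therefore
\[
\limsup_{l\to\infty}\phi(x_0,a_l)\le\inf_j\phi(x_0,q_j)=\phi(x_0,R_{\Omega_0}x_0).
\]
In particular $\{a_l\}$ is bounded. Lemmas \ref{key} and \ref{conv}(ii) give $a_l\to R_{\Omega_0}x_0$. This limit lies in $K$, so Lemma \ref{conv}(iii) yields
\begin{equation}\label{limit}
x_n\to R_{\Omega_0}x_0\in\Omega .
\end{equation}

It remains to identify the limit when $R_\Omega$ exists, that is, when $J\Omega$ is convex. If $p_n\to p\in\Omega$, then $[q_{n,i},p_n]_t\to[q_i,p]_t\in\Omega\subseteq K$ for all $i$ and $t$. Hence, for each fixed $l$,
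\begin{equation}\label{pass}
p_n\to p\in\Omega\quad\Longrightarrow\quad p_n\in L_{n,l}\ \text{ for all large }n .
\end{equation}
Taking $p_n=q_{n,j}$ for $j\le l$, we see that $m$ cannot stay equal to $l$ forever. So Case 2 occurs. By \eqref{limit}, it suffices to show that $u=R_\Omega x_0$ belongs to $\Omega_0$.

Under Rule A this holds because $\Omega_0=\Omega$. Under Rule B, \eqref{pass} provides $n'_l\ge l$ with $u\in L_{n'_l,l}$. The anchors $w_l=v_{n'_l,l}$ satisfy $\phi(x_0,w_l)\le\phi(x_0,u)+1/l$, so they are bounded. By Lemma \ref{key}, all weak cluster points of $\{Jw_l\}$ lie in $J\Omega$. By Lemma \ref{conv}(ii), $w_l\to u$. Hence $u\in K\cap Z=\Omega_0$.
\end{proof}

\begin{rk}
The algorithm is not told whether $R_\Omega$ exists. The proof shows that under Rule A, in any separable $E$, the counter $m$ tends to infinity if and only if it does.
\end{rk}

\begin{rk}
Condition $(O_z)$ is needed only on $\Omega$. By Proposition \ref{spaces}(iii), Theorem \ref{main}(ii) therefore applies in $L^p(\mu)$ with $p<2$ whenever all elements of $\Omega$ are nonzero almost everywhere. An example is $C\subseteq\{x:x\ge\psi\}$ with a strictly positive obstacle $\psi$.
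\end{rk}

\section{Spaces Without a Convergent Algorithm}

Part (ii) of Theorem \ref{main} restricts the space, while part (i) does not. We now show that no other algorithm can avoid such a restriction.

Fix $C$, $x_0$ and $f$. A \emph{method} is a deterministic rule which, for each $n$, produces a query point $u_n\in C$ and an output $x_n\in E$ from the values $Su_1,\dots,Su_{n-1}$. The rule may depend in any way on $E$, $C$, $x_0$ and $f$. It need not be continuous or computable. A scheme with several evaluations of $S$ per iteration is a method in which outputs are repeated. Once their free choices are fixed, Algorithm 1 is a method, and so are the algorithms of \cite{JM} wherever they are defined.

We say that \emph{the retraction problem is solvable in $E$} if, for all $C$, $x_0$ and $f$ satisfying (B1)--(B3), some method gives $x_n\to R_\Omega x_0$ for every $S$ satisfying (B4) for which $\Omega$ is nonempty and $R_\Omega$ exists.

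Our examples are resolvents. Let $h:E\to[0,\infty)$ be convex and continuous, with $D=\{x\in C:h(x)=0\}$ nonempty. For $x\in C$ put
\[
Q^h_\lambda x=\argmin_{y\in C}\big\{\lambda h(y)+\tfrac12\phi(y,x)\big\}.
\]
The following fact is well known.

\begin{lm}\label{resolvent}
The mapping $S=Q^h_1$ is continuous and relatively nonexpansive, and $F(S)=D$.
\end{lm}

\begin{proof}
Continuity is Lemma \ref{prox} for the bifunction $h(y)-h(x)$, and clearly $D\subseteq F(S)$. For $p\in D$, the optimality condition for $Sx$ gives
\[
0\le h(Sx)\le\langle p-Sx,JSx-Jx\rangle=\tfrac12\big(\phi(p,x)-\phi(p,Sx)-\phi(Sx,x)\big).
\]
Hence $\phi(p,Sx)\le\phi(p,x)$. If $x_k\rightharpoonup x$ and $Sx_k-x_k\to0$, the same display gives $h(Sx_k)\to0$, so $x\in D$ by weak lower semicontinuity. In particular $F(S)\subseteq D$.
\end{proof}

\begin{lm}\label{adversary}
Let $Y$ be a separable closed subspace of $E$, let $z,x_0\in Y$, and let $V$ be a set of unit vectors of $Y$. Put $D_v=\{z+tv:0\le t\le1\}$, and assume:
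\begin{enumerate}
\item[(V1)] every weak neighbourhood of $0$ contains uncountably many elements of $V$;
\item[(V2)] for each $v\in V$, the set $JD_v$ is convex and $R_{D_v}x_0=z+v$.
\end{enumerate}
Let $C=Y$ and $f=0$. Then for every method there is a continuous relatively nonexpansive $S$ such that $\Omega$ is $\{z\}$ or one of the segments $D_v$, and the outputs do not converge strongly to $R_\Omega x_0$.
\end{lm}

\begin{proof}
We take $S=Q_1^h$ and give the method more information than it is entitled to. A query will be a pair $(x,\lambda)\in Y\times(0,\infty)$, and its answer will be $(h(x),\partial h(x),Q^h_\lambda x)$.

\emph{The functions $h$.} Since $Y$ is separable and reflexive, there is a countable subset $G$ of the unit ball of $E^*$ whose restrictions to $Y$ are dense in the unit ball of $Y^*$. Let $\mathcal A$ be the countable set of affine functions
\[
b(x)=\langle x-z,g\rangle-r,\qquad g\in G,\quad r\in\mathbb Q,\ r>0 .
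\]
For a finite or infinite sequence $\sigma=(b_j)$ in $\mathcal A$, put
\[
h_\sigma=\max\big\{0,\ \sup_j2^{-j}b_j\big\}.
\]
This function is convex and $1$-Lipschitz. Let $D$ be $\{z\}$ or some $D_v$. A \emph{name} of $D$ is an infinite sequence whose terms, repetitions allowed, are exactly the members of $\mathcal A$ that are strictly negative on $D$. If $x\in Y\setminus D$, separation gives $g\in G$ and a rational $r$ with
\[
\langle x-z,g\rangle>r>\max_{p\in D}\langle p-z,g\rangle\ge0 .
\]
So for every name $\sigma$ of $D$, the zero set of $h_\sigma$ in $Y$ is $D$.

\emph{Claim.} Let $\sigma$ be a name of $D$ and let $(x,\lambda)$ be a query. If $x\in D$, the answer is $(0,\{0\},x)$. If $x\notin D$, there is $N$ such that all finite or infinite sequences beginning with the first $N$ terms of $\sigma$ give the same answer.

To prove this, write $h=h_\sigma$ and let $y\in D$. For every $N$, the functions $b_1,\dots,b_N$ are negative near $y$, and $b_j(y')\le\|y'-y\|$ for all $j$ and $y'$. Hence $0\le h(y')\le2^{-N}\|y'-y\|$ near $y$. Thus $h$ has Fr\'echet derivative $0$ at every point of $D$. The first assertion follows. It also follows that if $y=Q_\lambda^hx$ lies in $D$, then $y$ minimizes the convex function $\phi(\cdot,x)$ on $Y$, so that $y=x$.

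Consequently, if $x\notin D$, then $h$ is positive both at $x$ and at $Q^h_\lambda x$. Let $w$ be either point, let $c=h(w)$, and let $B$ be the ball of radius $c/2$ about $w$. Then $h\ge c/2$ on $B$. Take $N$ so large that $2^{-N}(\|w-z\|+c)<c/2$ for both choices of $w$. Then $2^{-j}b<c/2$ on $B$ for every $b\in\mathcal A$ and $j>N$. So changing or deleting the terms after the $N$th does not change $h$ on $B$. Subdifferentials are local, and a local minimizer of a convex function is global. This proves the Claim.

\emph{Avoiding the queries.} By the Claim, a given query has only countably many possible answers as $\sigma$ ranges over all names of all the sets $D$. By induction on $n$, the set of all points which the method ever queries, for any name, is countable. The sets $D_v\setminus\{z\}$ are pairwise disjoint. After deleting countably many elements of $V$, which preserves (V1), we may therefore assume that no query ever lies in a set $D_v\setminus\{z\}$.

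\emph{Diagonal construction.} Suppose that the outputs converge strongly to $R_Dx_0$ for every name of every $D$. Write $\mathcal A=\{c_1,c_2,\dots\}$. Starting with the empty sequence $\sigma_0$ and $n_0=0$, we construct finite sequences $\sigma_l$, each extending the previous one, and integers $n_l>n_{l-1}$.

Append $c_l$ to $\sigma_{l-1}$. The finitely many functions so obtained are negative at $z$. By (V1) there is $v\in V$ such that they are also negative at $z+v$, hence on $D_v$. Extend this finite sequence to a name $\sigma$ of $D_v$. For $\sigma$ the outputs converge to $z+v$ by (V2), so
\begin{equation}\label{far}
\|x_{n_l}-z\|>\tfrac12
\end{equation}
for some $n_l>n_{l-1}$. Each query made before this output is at $z$ or outside $D_v$. At $z$ all names give the same answer. By the Claim, $\sigma$ has a finite initial part $\sigma_l$, which we take to include $\sigma_{l-1}$ and $c_l$, such that every name beginning with $\sigma_l$ gives the same answers to all these queries. Thus \eqref{far} holds for every name beginning with $\sigma_l$.

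The union of the $\sigma_l$ contains all of $\mathcal A$, so it is a name of $\{z\}$. For this name \eqref{far} holds for every $l$, although $R_{\{z\}}x_0=z$. This contradiction and Lemma \ref{resolvent} finish the proof.
\end{proof}

\begin{thm}\label{negative}
Let $E$ be a uniformly convex and uniformly smooth Banach space without Opial's property. Then the retraction problem is not solvable in $E$. More precisely, there are a closed subspace $C$ and a point $x_0\in C$ such that, with $f=0$, every method fails for some continuous relatively nonexpansive $S$ for which $R_\Omega$ exists and $\Omega$ is a point or a segment.
\end{thm}

\begin{proof}
By Lemma \ref{opial}, after passing to a subsequence and normalizing, there are unit vectors $v_k\rightharpoonup0$ with $Jv_k\rightharpoonup g\ne0$. Choose $x_0$ with $\langle x_0,g\rangle=2$. Let $Y$ be the closed span of $x_0$ and the $v_k$, let $z=0$, and put
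\[
V=\{v\in Y:\ \|v\|=1,\ \langle x_0,Jv\rangle>1\}.
\]
A weakly open neighbourhood of $0$ meets $V$ in a relatively open subset of the unit sphere of $Y$ which contains $v_k$ for large $k$. Since $Y$ is infinite-dimensional, (V1) holds. For $v\in V$, the set $JD_v$ is the segment from $0$ to $Jv$, and
\[
\phi(x_0,tv)=\|x_0\|^2-2t\langle x_0,Jv\rangle+t^2
\]
decreases on $[0,1]$. So (V2) holds, and Lemma \ref{adversary} applies.
\end{proof}

\begin{cor}\label{iff}
Let $E$ be one of the following:
\begin{enumerate}
\item[(i)] a space $L^p(\mu)$ with $1<p<\infty$;
\item[(ii)] a quotient of a space $L^p(\mu)$ with $1<p<2$;
\item[(iii)] a uniformly convex and uniformly smooth space in which $J^{-1}$ has, at every nonzero point, a Fr\'echet derivative $H$ with $\langle Hd,d\rangle>0$ for $d\ne0$.
\end{enumerate}
Then the retraction problem is solvable in $E$ if and only if $E$ has Opial's property, and in that case Algorithm 1 solves it. In case (i) this happens exactly when $p=2$ or $\mu$ is purely atomic.
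\end{cor}

\begin{proof}
Necessity is Theorem \ref{negative}. In cases (ii) and (iii), sufficiency follows from Lemma \ref{opial}, Proposition \ref{spaces} and Theorem \ref{main}. In case (i), if $p=2$ or $\mu$ is purely atomic, then $E$ has property (M). Otherwise $E$ contains $L^p[0,1]$ isometrically, and this space lacks Opial's property for $p\ne2$ \cite{Op}.
\end{proof}

\begin{rk}
The problems in Theorem \ref{negative} satisfy all hypotheses of \cite[Theorem 3.1]{JM}. Hence, for the retraction of \cite{IT}, the conclusion of that theorem fails in $L^p[0,1]$ with $p\neq2$, and it cannot be restored by changing the algorithm. The proof of Lemma \ref{adversary} gives the same obstruction for $S=I$ and the monotone bifunction $f(x,y)=h(y)-h(x)$, if $f$ is accessed through its values, its subgradients and the programs $\min_{y\in C}\{\lambda f(w,y)+\frac12\phi(y,x)\}$.
\end{rk}

\begin{rk}
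We do not claim that $(O_z)$ at every $z$ is necessary for solvability in an arbitrary space. We also claim no rate of convergence for Algorithm 1, whose cost per iteration grows with $n$.
\end{rk}

\section{Examples}

The first example illustrates Theorem \ref{main}, the second explains the test in Step 2, and the third shows why points other than the origin enter our condition. Let $\delta_1,\delta_2,\dots$ be the unit vectors of $\ell^4$, where $Jx=\|x\|^{-2}(\xi_i^3)$ for $x=(\xi_i)\neq0$.

\begin{exa}
Let $E=C=\ell^4$, $S=I$ and $f(x,y)=\langle y-x,\nabla h(x)\rangle$, where
\[
h(x)=\tfrac12(\xi_1-\xi_2)^2+\tfrac12(\xi_2-\xi_3)^2+\tfrac14\sum_{i\ge4}\xi_i^4 .
\]
Conditions (B1)--(B4) hold, and $\Omega=\mathbb Rv$ with $v=\delta_1+\delta_2+\delta_3$. The set $J\Omega$ is a line, so $R_\Omega$ exists.

The space is not $2$-uniformly convex. The bifunction is not jointly weakly continuous, since $f(\delta_k,0)=-1$ for $k\ge4$. The $\phi$-Lipschitz-type condition of \cite{JM},
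\[
f(x,y)+f(y,z)\ge f(x,z)-c_1\phi(y,x)-c_2\phi(z,y),
\]
fails for $x=z=0$ and $y=t\delta_4$ with large $t$. For $x_0=\delta_1$ we have
\[
\phi(x_0,tv)=1-\frac{2t}{\sqrt3}+\sqrt3\,t^2,\qquad \phi(tv,x_0)=1-2t+\sqrt3\,t^2 .
\]
Theorem \ref{main} gives $x_n\to R_\Omega x_0=v/3$ and $q_{n,1}\to\Pi_\Omega x_0=v/\sqrt3$. Both limits differ from the metric projection $v/(1+2^{1/3})$.
\end{exa}

\begin{exa}\label{ex:naive}
Minimizing $\phi(x_0,\cdot)$ over outer approximations of $\Omega$ can fail even in $\ell^4$. The sets
\[
K_n=\{(\xi_i):\ \xi_1=1,\ \xi_2=\dots=\xi_n=0\}
\]
decrease to $\Omega=\{\delta_1\}$. For $x_0=-2\delta_1$ and $y\in K_n$,
\[
\phi(x_0,y)=4+4\|y\|^{-2}+\|y\|^2 .
\]
The minimizers on $K_n$ are the points with $\|y\|^2=2$. All of them are at distance $3^{1/4}$ from $R_\Omega x_0=\delta_1$.
\end{exa}

\begin{exa}\label{ex:opial}
We construct a space with Opial's property in which the retraction problem is not solvable. Write the points of $\mathbb R\times\mathbb R\times\ell^2$ as $x=(s,r,w)$, denote Hilbert norms by $|\cdot|$, and put $\rho=(r^2+|w|^2)^{1/2}$. Let $\beta$ be a smooth odd function which is $0$ on $[-\frac14,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
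\[
\chi(x)=\beta\Big(\frac{s}{|x|}\Big)\frac{r|w|^2}{\rho}\quad\text{if }\rho>0,\qquad \chi(x)=0\quad\text{if }\rho=0 .
\]
This function is even and homogeneous of degree $2$. For $i=0,1,2$, the $i$th derivatives of its two factors are $O(|x|^{-i})$ and $O(\rho^{2-i})$. So off the line $\rho=0$ we have $\chi=O(\rho^2)$, $\nabla\chi=O(\rho)$, and a bounded second derivative. Hence $\chi$ has a Lipschitz gradient on the whole space.

For small $\varepsilon>0$, the function $\frac12|x|^2+\varepsilon\chi(x)$ is therefore strongly convex with Lipschitz gradient. It equals $\frac12\|x\|^2$ for an equivalent norm which is uniformly convex and uniformly smooth, and $Jx=x+\varepsilon\nabla\chi(x)$. If $x_k\rightharpoonup0$ and $\inf|x_k|>0$, then $s_k/|x_k|\to0$, so $Jx_k=x_k$ for large $k$. Together with the norm continuity of $J$ at $0$ and Lemma \ref{opial}, this shows that the space has Opial's property.

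Let $z=(1,0,0)$, $x_0=(0,1/\varepsilon,0)$ and $V=\{(0,0,w):|w|=1\}$. The elements of $V$ are unit vectors for the new norm, and (V1) holds. For $v=(0,0,w)\in V$ and $0\le t\le1$,
\[
J(z+tv)=(1,\varepsilon t,tw),\qquad \phi(x_0,z+tv)=\|x_0\|^2+(1-t)^2 .
\]
So (V2) holds. By Lemma \ref{adversary}, the retraction problem is not solvable in this space, although its norm can be taken arbitrarily close to a Hilbert norm.
\end{exa}

\end{document}
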